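\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Osc}{\mathsf{Osc}}
\newcommand{\Off}{\mathsf{Off}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\df}{\overset{\Delta}{=}}

\title{A Short Proof of Feature Separability for Networked Dynamical Systems\\
under Latent Nodes and Structured Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the recovery of the graph of a linear networked dynamical
system (NDS) when some nodes are hidden and the noise is correlated across
nodes. Santos, Rente, Seabra and Moura showed that centered lag-covariance
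features are linearly separable and stable whenever the noise
cross-correlations are close enough to one another. Their proof computes the
limiting error of an estimator as a matrix series and then bounds the series.
We prove the theorem, with the same constant, without computing the error.
Up to a vanishing remainder, the finite-sample error obeys a Lyapunov equation,
and one triangle inequality applied to that equation gives the required bound.
The proof uses no series and no limiting covariances, covers non-Gaussian
noise, and exhibits the separating hyperplane together with a margin.
\end{abstract}

\section{Introduction}

In a Networked Dynamical System (NDS), each node updates its state from the
states of its neighbors. Such systems model neural activity, gene regulation
and contagion, where one typically records a few nodes and wishes to learn
which of them interact directly. Two recorded nodes may move together without
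being linked, either because they share a hidden neighbor or because their
inputs are correlated.

The feature based approach of \citet{Machado} describes each pair of nodes by
a vector of lagged covariances and looks for a hyperplane with the connected
pairs on one side and the remaining pairs on the other. The main theorem of
\citet[Theorem~2]{Santos} states that such a hyperplane survives hidden nodes
and correlated noise. Its hypothesis limits the \emph{spread} of the noise
cross-covariances, while centering the features removes the effect of their
common level.

We simplify the proof in two respects: $i)$~we bound the estimation error
directly from an equation that it satisfies, so that no formula for the error
is needed; $ii)$~we write that equation for the sample covariances themselves,
so that their limits need not be identified, or even shown to exist.
Theorem~\ref{th:balance} derives the equation, and Theorem~\ref{th:main}
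deduces separability and stability.

\section{Related Work}

\citet{Matta} survey graph learning from partial observations, and
\citet{Veedu} treat spatially correlated inputs in a different model. The
estimator used here, the lag-one minus the lag-three covariance, is due to
\citet{Chen}. They prove its consistency for white Gaussian noise by a variance
computation with Wishart matrices. \citet{Machado} observed that this estimator
supplies a separating direction for the features.

The closest work is \citet{Santos}, which contains the only earlier proof of
the colored noise theorem that we know; the companion paper \citep{Companion}
refers to it for proofs. That argument has four stages: $i)$~split the noise
covariance into three parts; $ii)$~expand the limiting covariances in series
and treat the three resulting sums, obtaining a formula for the error;
$iii)$~pass to sample covariances by an adaptation of \citet{Chen}, which is
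announced but not written out; $iv)$~bound the remaining series entrywise from
both sides, and carry the bound through its polynomial prefactor. Below, the
identity~\eqref{eq:error} and the inequality~\eqref{eq:key} replace stages
$i)$, $ii)$ and $iv)$. Stage $iii)$ reduces to averaging orthogonal random
variables.

We retain from \citet{Santos} the idea of measuring the error by its
oscillation. That stochastic matrices do not increase oscillation goes back to
Markov; see \citet{DePasquale}. Bounding the solution of a contractive equation
without solving it is a standard device, familiar for this seminorm from
dynamic programming \citep{Puterman}. The relations~\eqref{eq:YW} are the
classical Yule--Walker equations \citep{Lutkepohl}, and the orthogonality used
to prove their sample form also appears in \citet{Chen}. Our contribution is to
combine these tools so that the error formula drops out of the proof. No result
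from these references is assumed.

\section{Problem Formulation}

The state $\by(n)\in\mathbb{R}^N$ evolves as
\begin{equation}\label{eq:model}
\by(n+1)=A\by(n)+\bx(n+1).
\end{equation}
The vectors $\by(0),\bx(1),\bx(2),\ldots$ are independent and square
integrable, and each $\bx(n)$ has mean zero and covariance $\Sigma_x$. We
observe an arbitrary set $S$ of at least two nodes. A \emph{pair} is one of the
$K\df|S|(|S|-1)$ ordered pairs $ij$ of distinct nodes in $S$. It is
\emph{connected} if $A_{ij}\neq0$. The standing hypotheses of \citet{Santos}
are the following.

\begin{assumption}[Interactions]\label{as:A}
$A=\rho\overline{A}$, with $\overline{A}$ symmetric and stochastic and
$0<\rho<1$. In particular, $\|A\|_2=\rho$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The diagonal entries of $\Sigma_x$ share a value $\sigma^2$, and
$g\df\sigma^2-\max_{i\neq j}[\Sigma_x]_{ij}>0$.
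\end{assumption}

For a matrix or vector $X$, let $\Osc(X)$ be its largest entry minus its
smallest entry. Let $\Off(\Sigma_x)$ list the off-diagonal entries of
$\Sigma_x$, put $\delta\df\Osc(\Off(\Sigma_x))$, and let $a$ be the smallest
positive entry of $A$. In \citet{Santos}, $g$ and $a$ are called
$\sigma^2_{\sf gap}$ and $A^+_{\min}$.

We write $X\approx Y$ when $X-Y\to0$ in probability as $n\to\infty$, and $o(1)$
for a scalar tending to zero in probability. An event holds with high
probability (w.h.p.) if its probability tends to one.

\textbf{Features.} \citet{Santos} write the features with exact moments and
compute them from samples. We treat both versions at once: for $k\geq0$, let
$R_k=R_k(n)$ denote either
\[
\mathbb{E}\left[\by(n+k)\by(n)^\top\right]
\qquad\text{or}\qquad
\frac1n\sum_{\ell=0}^{n-1}\by(\ell+k)\by(\ell)^\top ,
\]
and let $R_{-k}\df R_k^\top$. In the sample version only, the noise is
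understood to obey the law of large numbers
\begin{equation}\label{eq:LLN}
\frac1n\sum_{\ell=1}^{n}\bx(\ell)\bx(\ell)^\top\approx\Sigma_x .
\end{equation}
This is automatic for identically distributed noise, and hence for Gaussian
noise. Some such condition is implicit in any claim about sample features, as
Example~1 below shows. Fix integers $D\leq1$ and $M\geq3$. The feature of the
pair $ij$ and its centered version are
\[
\cF_{ij}\df\left([R_D]_{ij},\ldots,[R_M]_{ij}\right),
\qquad
\overline{\cF}_{ij}\df\cF_{ij}-\frac1K\sum_{\text{pairs }pq}\cF_{pq}.
\]
They depend on the observed nodes alone. We index the coordinates of a feature
$z$ by their lags, $z=(z_D,\ldots,z_M)$.

\begin{definition}[Linear Separability]\label{def:sep}
Following \citet{Machado}, features are linearly separable if there is a
deterministic affine map that, w.h.p., is positive at the features of all
connected pairs and nonpositive at those of all other pairs.
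\end{definition}

\emph{Stability} is described informally in \citet{Santos}: the separating
hyperplane should respond little to the regime and, in particular, should not
drift with the common level of the noise correlations.
Theorem~\ref{th:main} makes this quantitative.

\section{Structural Consistency: An Equation for the Error}

We regard $R_1-R_3$ as an estimate of $gA$, with error
\[
\cE\df R_1-R_3-gA .
\]
This is an $N\times N$ matrix, hidden nodes included, and it depends on $n$.

\begin{theorem}[Error Equation]\label{th:balance}
Under Assumptions~\ref{as:A} and~\ref{as:noise}, for each fixed $k\geq0$,
\begin{equation}\label{eq:YW}
R_k\approx A^kR_0,\qquad R_0\approx AR_0A+\Sigma_x ,
\end{equation}
and consequently
\begin{equation}\label{eq:error}
\cE\approx A\cE A+(A-A^3)(\Sigma_x-gI).
\end{equation}
\end{theorem}

\begin{proof}
For exact moments, \eqref{eq:model} gives $R_k(n)=A^kR_0(n)$ and
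$R_0(n+1)=AR_0(n)A+\Sigma_x$. By the latter, $\|R_0(n+1)-R_0(n)\|_2$ is
multiplied by at most $\rho^2$ at each step, so it tends to zero. This
gives~\eqref{eq:YW}.

For sample moments, note that the states are bounded in $L^2$, since
$\|\by(\ell+1)\|_{L^2}\leq\rho\|\by(\ell)\|_{L^2}+\sigma\sqrt N$. Fix $k\geq1$
and nodes $i,j$. Each noise vector is centered and independent of the past, so
the variables $x_i(\ell+k)y_j(\ell)$, $\ell\geq0$, are orthogonal and bounded
in $L^2$. Hence
$C_k\df\frac1n\sum_{\ell=0}^{n-1}\bx(\ell+k)\by(\ell)^\top\approx0$.
By~\eqref{eq:model},
\begin{gather*}
R_k=AR_{k-1}+C_k,\\
R_0+\frac{\by(n)\by(n)^\top-\by(0)\by(0)^\top}{n}
=AR_0A+C_1A+AC_1^\top+\frac1n\sum_{\ell=1}^{n}\bx(\ell)\bx(\ell)^\top .
\end{gather*}
The fraction on the left tends to zero in $L^1$, so \eqref{eq:YW} follows
from~\eqref{eq:LLN}.

In both cases $\cE\approx(A-A^3)R_0-gA$, and therefore
\[
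\cE-A\cE A\approx(A-A^3)(R_0-AR_0A-gI)\approx(A-A^3)(\Sigma_x-gI).\qedhere
\]
\end{proof}

\section{Identifiability from a Single Inequality}

The map $\Osc$ is a seminorm. Every entry of $\overline{A}X$ or
$X\overline{A}$ is a weighted average of entries of $X$. Thus
\begin{equation}\label{eq:contract}
\Osc(AX)\leq\rho\,\Osc(X),\qquad\Osc(XA)\leq\rho\,\Osc(X).
\end{equation}
To state the main theorem, let $\mu_S$ be the mean of $A_{ij}$ over the $K$
pairs, and set
\[
\varepsilon\df\frac{\rho(1+\rho^2)}{1-\rho^2}\,\delta,\qquad
\tau\df g\left(\frac a2-\mu_S\right),\qquad
m\df\frac{ga}{2}-\left(1-\frac1K\right)\varepsilon .
\]

\begin{theorem}[Separability \& Stability]\label{th:main}
Let Assumptions~\ref{as:A} and~\ref{as:noise} hold, and suppose that
\begin{equation}\label{eq:hyp}
\frac{\Osc(\Off(\Sigma_x))}{g}\leq\frac{a\,(1-\rho^2)}{2\rho(\rho^2+1)} .
\end{equation}
Then the centered features are linearly separable and stable. More precisely:
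\begin{itemize}
\item[$i)$] $m>0$, and each hyperplane $z_1-z_3=t$ with $|t-\tau|<m$ separates
them w.h.p.;
\item[$ii)$] if a second system has the same $A$ and noise covariance
$\Sigma_x+\beta\one\one^\top$, then its centered features satisfy
$\overline{\cF}{}'_{ij}\approx\overline{\cF}_{ij}$ for every pair, whatever
the value of $\beta$.
\end{itemize}
\end{theorem}

In particular, the normal of the hyperplane is the same in all regimes. Its
offset $\tau$ depends on the network and on $S$ only through $a/2-\mu_S$, and
may be misspecified by any amount below $m$. For given $A$, $S$ and $g$, one
hyperplane serves every noise covariance that satisfies~\eqref{eq:hyp}.

\begin{proof}
The diagonal entries of $\Sigma_x-gI$ equal its largest off-diagonal entry, so
$\Osc(\Sigma_x-gI)=\delta$. Apply $\Osc$ to~\eqref{eq:error} and
use~\eqref{eq:contract}:
\begin{equation}\label{eq:key}
\Osc(\cE)\leq\rho^2\,\Osc(\cE)+(\rho+\rho^3)\,\delta+o(1),
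\qquad\text{that is,}\qquad
\Osc(\cE)\leq\varepsilon+o(1).
\end{equation}

$i)$ Condition~\eqref{eq:hyp} reads $\varepsilon\leq ga/2$, so
$m\geq ga/(2K)>0$. At $z=\overline{\cF}_{ij}$,
\[
z_1-z_3-\tau=g\left(A_{ij}-\frac a2\right)
+\frac1K\sum_{\text{pairs }pq\neq ij}\left(\cE_{ij}-\cE_{pq}\right).
\]
The first term is at least $ga/2$ if $ij$ is connected, and equals $-ga/2$
otherwise. By~\eqref{eq:key}, the second has absolute value at most
$(1-1/K)\varepsilon+o(1)$. Hence $z_1-z_3-\tau\geq m-o(1)$ on connected pairs
and $z_1-z_3-\tau\leq-m+o(1)$ on the others.

$ii)$ Mark the second system with primes and let $X\df R_0'-R_0$.
By~\eqref{eq:YW}, $X\approx AXA+\beta\one\one^\top$. Thus
$\Osc(X)\leq\rho^2\,\Osc(X)+o(1)$, and $\Osc(X)=o(1)$. Since
$R_k'-R_k\approx A^kX$, we get $\Osc(R_k'-R_k)=o(1)$ for $k\geq0$, and for
$k<0$ by transposition. This oscillation bounds the absolute value of the
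lag-$k$ coordinate of $\overline{\cF}{}'_{ij}-\overline{\cF}_{ij}$.
\end{proof}

\begin{remark}[Uncentered estimator]\label{rem:uncentered}
Since $\|A\|_2<1$, the linear map $X\mapsto X-AXA$ is invertible.
By~\eqref{eq:error} and~\eqref{eq:key}, $\cE$ therefore converges in
probability to a deterministic matrix of oscillation at most $\varepsilon$.
When $\varepsilon<ga$, a fixed threshold on the observed off-diagonal entries
of $R_1-R_3$ thus recovers the graph w.h.p. This is the conclusion in the form
stated by \citet{Companion}. It remains valid with the factor $2$ deleted
from~\eqref{eq:hyp}, provided the inequality is made strict.
\end{remark}

\begin{remark}[Interventions]
Adding an independent i.i.d.\ input with mean zero and covariance
$\sigma_\xi^2I$ replaces $g$ by $g+\sigma_\xi^2$ and leaves $\delta$ unchanged.
As noted in \citet{Santos}, a strong enough input then enforces~\eqref{eq:hyp}.
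\end{remark}

\section{Scope of the Statement}

The proof is now complete. Two examples show that neither the convention
\eqref{eq:LLN} nor the offset allowed in Definition~\ref{def:sep} can be
dropped. Both have $\Sigma_x=I$, so~\eqref{eq:hyp} holds.

\textbf{Example 1: noise that does not average.} Let $\by(0)=0$ and
$\bx(n)=2^nb_n\xi_n$, where the $\xi_n$ are standard Gaussian vectors, the
$b_n$ are Bernoulli with parameter $4^{-n}$, and all are independent. With
probability at least $1-\sum_{n\geq1}4^{-n}=2/3$, the whole trajectory is zero.
All sample features then coincide, whatever the graph.

\textbf{Example 2: centering does not remove the offset.} Take standard
Gaussian noise, $N=|S|=8$, $D=1$ and $M=3$. Let $A$ be block diagonal with
blocks
\[
\frac12\begin{pmatrix}\rho+\lambda_r&\rho-\lambda_r\\
\rho-\lambda_r&\rho+\lambda_r\end{pmatrix},
\qquad 0\leq\lambda_1<\lambda_2<\lambda_3<\lambda_4<\rho .
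\]
By~\eqref{eq:YW} and the invertibility noted in Remark~\ref{rem:uncentered},
$R_k\approx A^k(I-A^2)^{-1}$. Put
$\phi(\lambda)\df(\lambda,\lambda^2,\lambda^3)/(1-\lambda^2)$. The features of
the two pairs in block $r$ tend to $v_r\df(\phi(\rho)-\phi(\lambda_r))/2$, all
other features tend to $0$, and the centroid tends to
$c\df(v_1+v_2+v_3+v_4)/28$.

The vectors $v_1,v_2,v_3$ are linearly independent. Indeed, if $u$ is
orthogonal to them, the polynomial
$u_1\lambda+u_2\lambda^2+u_3\lambda^3-(u\cdot\phi(\rho))(1-\lambda^2)$ has the
four roots $\lambda_1,\lambda_2,\lambda_3,\rho$. It vanishes identically, which
forces $u\cdot\phi(\rho)=0$ and then $u=0$. As $\lambda_4\uparrow\rho$ we have
$v_4\to0$, so the barycentric coordinates of $c$ with respect to
$v_1,\ldots,v_4$ tend to $(1,1,1,25)/28$. Fix $\lambda_4$ close enough to
$\rho$ that $c$ is interior to this tetrahedron. That property survives small
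perturbations, so w.h.p.\ the origin is interior to the convex hull of the
centered features of connected pairs. Every hyperplane through the origin then
has connected pairs strictly on both sides.

\section{Concluding Remarks}

We reproved the separability and stability theorem of \citet{Santos} for a
partially observed linear NDS with colored noise. The argument rests on the
error equation~\eqref{eq:error}, which also explains the constant
in~\eqref{eq:hyp}: the factor $\rho+\rho^3$ comes from $A-A^3$, the factor
$1-\rho^2$ from absorbing the term $A\cE A$, and the factor $2$ from placing
the threshold halfway between $0$ and the weakest link. Hidden nodes need no
separate treatment, because the oscillation of the full error matrix bounds
that of each of its submatrices.

\end{document}
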